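# Second-Order Transferability of coVariance Neural Networks and Application to Regression across Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coVariance neural network (VNN) is a graph convolutional network whose graph is a covariance matrix. Its parameters can be reused on data with any number $m$ of features. Sihag, Mateos, McMillan and Ribeiro bounded the resulting change in the output by $O(m^{-(3\zeta/2-1)})$ for $\zeta\in(2/3,1]$, which is $m^{-1/2}$ at best. The sharpest general graphon bounds are linear in the discretization error and give $m^{-1}$ at best. In this paper, we go beyond these bounds in two ways. First, when the features are means over parcels, we bound the error of the regional outputs and of the prediction by the *square* of the discretization error, with no regularity assumption on the covariance, the input or the parcels. For Lipschitz graphons, this gives the rate $m^{-2}$ for every $\zeta>0$, whereas the exact rate for point samples is $m^{-1}$. The result covers smooth activations and ReLU with random biases, and we characterize the filters for which it holds. Second, for Gaussian data, we control the change in risk by a cut distance between the covariance matrices, even when the inputs cannot be made close. All exponents are optimal.

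## 1 Introduction

The same phenomenon is often recorded at several resolutions. Cortical thickness, for instance, is averaged over the parcels of a brain atlas, and atlases differ in their number of parcels. The parameters of a VNN [2] do not depend on this number, so a model trained on one atlas can be run on another. A transferability theorem quantifies what is lost in doing so.

The main theorem of Sihag et al. [1, Theorem 3] concerns covariance matrices sampled from a Lipschitz graphon, in which no feature carries more than a fraction $\Omega m^{-\zeta}$ of the total variance. For a VNN with $L$ layers and $F$ outputs per layer, it states that

$$\|y_{m_1}[f]-y_{m_2}[f]\|_2\le LF^L\beta\Big(\frac1{m_1^{3\zeta/2-1}}+\frac1{m_2^{3\zeta/2-1}}\Big),\qquad \zeta\in(2/3,1].\tag{1}$$

Its proof uses Lipschitz inputs and band-limited filters, and $\beta$ contains an inverse eigengap. Known perturbation bounds [5] remove the eigengap and the band limit, and give an error proportional to the distance between the two datasets. That distance is generally of order $1/m$ for Lipschitz data, and it does not vanish for noisy data. This first-order bound is our benchmark.

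**Contributions:**

- **Second-order transferability of VNNs.** For features that are parcel means, as in the datasets of [1], we prove the following.
  - a) The error is at most a constant times the square of the first-order bound. For arbitrary Lipschitz filters, it is controlled by the variance lost within the parcels (Theorem 1).
  - b) Under the graphon assumptions of [1], the exponent $3\zeta/2-1$ improves to $2$ for the predictions, for every $\zeta>0$. The difference in (1) equals an explicit resolution term plus $O(m_1^{-2}+m_2^{-2})$. For the point samples used in the proof of (1), the exponent improves to $1$ (Theorem 2).
- **Transferability of performance from the cut distance.** For Gaussian data, the risks on two datasets at cut distance $d$ differ by $O(\sqrt d)$, and by $O(d)$ for smooth activations and losses. No limit graphon, sampling model or closeness of inputs is needed (Theorem 3).
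- **Optimality.** None of these exponents can be increased, and our condition on the filters is necessary (Theorem 4).

**Related Literature.** The graphon analysis of transferability is due to Ruiz, Chamon and Ribeiro [4]. It was adapted to covariance matrices in [1], and the exponent in (1) persists in a recent spatiotemporal extension [3]. Maskey, Levie and Kutyniok [5] obtained linear bounds without eigengaps from the theory of operator Lipschitz functions [8]. Levin et al. [6] identified transferability with continuity in a limit space, so that outputs inherit the convergence rate of inputs. Levie [7] proved that message passing networks are Lipschitz in a graphon-signal cut distance, for bounded inputs that are compared in a norm equivalent to $L^1$. All these bounds are of first order in the distance between the inputs.

Battiloro, Cavallo and Isufi [9] noted that discretizing the data compresses the covariance operator. The superconvergence of such compressions is classical for linear integral equations [10], and it is the idea behind Theorem 1. The difference between $Ph(T)P$ and $h(PTP)$, for a projection $P$, has been bounded through the off-diagonal block of $T$ under conditions on $h''$ [11], [12]. Lemma 3 below uses positivity of $T$ to treat all Lipschitz $h$. The proof of Theorem 3 combines Gaussian interpolation [13] with the link between the cut norm and Grothendieck's inequality [14].

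## 2 coVariance Neural Networks

All covariance matrices are scaled to have diagonal entries at most $1$. To a dataset with $m$ features we attach a measurable partition $\mathcal U_1,\dots,\mathcal U_m$ of $[0,1]$, with weights $p_i=|\mathcal U_i|>0$. We write $\mathbf D=\mathrm{diag}(p_i)$ and $\delta_m=\max_ip_i$.

The continuous representations of a vector $\mathbf x$ and a matrix $\mathbf C$ are $y_{\mathbf x}=[\mathbf x]_i$ on $\mathcal U_i$ and $\mathbf W_{\mathbf C}=[\mathbf C]_{ij}$ on $\mathcal U_i\times\mathcal U_j$. For a vector-valued signal, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean length $|\cdot|$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

**Definition 1 (Covariance Graphon).** A covariance graphon is a symmetric measurable function $\mathbf W:[0,1]^2\to[-1,1]$ whose integral operator $T_{\mathbf W}$ on $L^2[0,1]$ is positive semidefinite.

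### 2.1 Motivation

There are two natural ways to discretize a graphon $\mathbf W$ and a signal $y$.

**Definition 2 (Point Samples and Parcel Means).** For consecutive intervals $\mathcal U_i$ with right endpoints $\rho_i$, the *point samples* are $[\mathbf x_m]_i=y(\rho_i)$ and $[\mathbf C_m]_{ij}=\mathbf W(\rho_i,\rho_j)$. For any partition, the *parcel means* are

$$[\mathbf x_m]_i=\frac1{p_i}\int_{\mathcal U_i}y,\qquad[\mathbf C_m]_{ij}=\frac1{p_ip_j}\int_{\mathcal U_i\times\mathcal U_j}\mathbf W.$$

Let $T=T_{\mathbf W}$, let $P=P_m$ be the orthogonal projection that averages over each parcel, and let $Q=I-P$. For parcel means, $y_{\mathbf x_m}=Py$ and $T_{\mathbf W_{\mathbf C_m}}=PTP$. If $\mathbf W$ is the covariance of a random field $\xi$, then $\mathbf C_m$ is the covariance of its parcel means, and

$$\varepsilon_m:=\mathrm{tr}(QTQ)=\mathbb E\|Q(\xi-\mathbb E\xi)\|_2^2$$

is the variance lost within the parcels. The discarded part of a signal has mean zero on every parcel. We will show that its first-order effect cancels in every layer.

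### 2.2 Architecture

A filter bank is given by a matrix-valued frequency response $H$ on $[0,1]$. If $Te_j=\lambda_je_j$ for an orthonormal basis $\{e_j\}$, then $H(T)w=\sum_jH(\lambda_j)\langle w,e_j\rangle e_j$. Polynomial responses give the coVariance filters of [1], [2].

**Definition 3 (VNN).** A VNN with $L$ layers, $F$ outputs per layer, pointwise activation $\sigma$ and biases $b_\ell\in\mathbb R^F$ computes

$$w_0=y,\qquad z_\ell=H_\ell(T)w_{\ell-1}+b_\ell,\qquad w_\ell=\sigma(z_\ell),\qquad\Phi(y;T)=w_L.$$

We set $y_\infty=\Phi(y;T_{\mathbf W})$ and $y_m=\Phi(y_{\mathbf x_m};T_{\mathbf W_{\mathbf C_m}})$. The predictions are $\hat y_m=\frac1F\sum_f\int_0^1y_m[f]$, and likewise $\hat y_\infty$.

On step functions, $T_{\mathbf W_{\mathbf C_m}}$ acts as the matrix $\mathbf C_m\mathbf D$. With zero biases, $y_m$ is the output analyzed in the proof of (1).

Let $G_\ell(\lambda)=(H_\ell(\lambda)-H_\ell(0))/\lambda$ for $\lambda>0$. Of the following conditions, N1 is always assumed.

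- **N1 (Lipschitz network).** For some $B,\Lambda,R\ge1$, each $H_\ell$ is bounded by $B$ and is $B\Lambda$-Lipschitz in operator norm. The activation is $1$-Lipschitz with $\sigma(0)=0$, and $\|y\|_2+\sum_\ell|b_\ell|\le R$.
- **N2 (Regularity at the origin).** Each $G_\ell$ is $B\Lambda'$-Lipschitz on $(0,1]$.
- **N3 (Curvature).** Either (i) $\sigma'$ is $\kappa$-Lipschitz, or (ii) $\sigma$ is ReLU and the bias entries are independent random variables with densities at most $\kappa$.

We put $G_\ell(0)=G_\ell(0+)$ under N2, and $G_\ell(0)=0$ otherwise. The expectation over the biases is $\mathbb E_b$, and it can be omitted under N3(i). The letter $c$ denotes constants that depend only on $L,F,B,\Lambda,R$ and on those of $\Lambda',\kappa,\alpha$ that occur in the hypotheses, where $\alpha$ is the Lipschitz constant in A2 below.

The networks in (1) satisfy N1 with $B=F$ and $R=1$. Every polynomial filter satisfies N2. So does every Lipschitz filter that vanishes on an interval $[0,\eta_{\sf c}]$, as required in [1], with $\Lambda'=2\Lambda/\eta_{\sf c}$ by (8).

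### 2.3 Transferability of VNNs

**Informal Problem Statement.** A network with $m$ nodes cannot represent details inside a parcel. We ask how accurately it reproduces the parcel means of the output at full resolution.

**Formal Problem Statement.** We seek a bound on $y_m-P_my_\infty$. Since $|\hat y_m-\hat y_\infty|\le\|y_m-P_my_\infty\|_1$, such a bound also controls $|\hat y_{m_1}-\hat y_{m_2}|$ for any two partitions, nested or not.

**Theorem 1 (Second-Order Transferability of VNNs).** *Take the parcel means of any covariance graphon $\mathbf W$ and any $y\in L^2[0,1]$ over any partition. Under N3,*

$$\mathbb E_b\|y_m-Py_\infty\|_1\le B^L\Big[LR\Delta+(1+\kappa\Lambda L^2B^L)s^2\Big],\tag{2}$$

*where $s=\|Qy\|_2+L\Lambda R\|QT\|$ and $\Delta=2\Lambda\|QTQ\|_{\rm HS}$. In particular,*

$$\mathbb E_b\|y_m-Py_\infty\|_1\le c\big(\|QTQ\|_{\rm HS}+\|Qy\|_2^2\big)\le c\big(\varepsilon_m+\|Qy\|_2^2\big).\tag{3}$$

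*If N2 also holds, then (2) holds with $\Delta=\Lambda'\|QT\|_{\rm HS}^2$, and*

$$\mathbb E_b\|y_m-Py_\infty\|_1\le c\big(\|\mathbf W-\mathbf W_{\mathbf C_m}\|_2+\|y-y_{\mathbf x_m}\|_2\big)^2.\tag{4}$$

*Proof.* See Appendix B. ∎

The known first-order bound, recalled in Lemma 2, is (4) without the square. Theorem 1 also applies when $\mathbf W$ is a sample covariance, in which case $\mathbf C_m$ is the sample covariance of the parcellated data. No term depending on the sample size appears.

We next specialize to assumptions A1 and A2 of [1], which are restated at the end of this section.

**Theorem 2 (Rates of Transferability).** *Let $\mathbf W\not\equiv0$ be a covariance graphon, and let $\mathbf W$ and $y$ satisfy A2. Consider an infinite sequence of point samples or parcel means that satisfies A1 for some $\zeta>0$. Then $v_*=\min_u\mathbf W(u,u)$ is positive, and the following hold with $\Omega_*=(1+2\alpha)/v_*$.*

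*(a) For both discretizations,*

$$\|y_{m_1}-y_{m_2}\|_2\le3\alpha\Lambda R\,LB^L\,\Omega_*\Big(\frac1{m_1}+\frac1{m_2}\Big).\tag{5}$$

*(b) For parcel means, under N2 and N3,*

$$\mathbb E_b|\hat y_{m_1}-\hat y_{m_2}|\le\mathbb E_b\big\|y_{m_1}-y_{m_2}-(P_{m_1}-P_{m_2})y_\infty\big\|_q\le c\,\Omega_*^2\Big(\frac1{m_1^2}+\frac1{m_2^2}\Big),\tag{6}$$

*with $q=2$ under N3(i) and $q=1$ under N3(ii). Condition N2 can be dropped if $\mathbf W$ is the covariance of a field with $\alpha$-Lipschitz realizations.*

*Without A1, both bounds hold for arbitrary partitions into intervals, with $\delta_m$ in place of $\Omega_*/m$.*

*Proof.* See Appendix C. ∎

Part (a) follows from the first-order theory and the observation that A1 improves itself to $\zeta=1$. Part (b) determines the difference in (1) up to second order. Its leading term $(P_{m_1}-P_{m_2})y_\infty$ comes only from displaying one function on two grids, and the readout removes it.

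**Remark 1.** The experiments in [1] use the matrix $\mathbf C_m/\lambda_{\max}(\mathbf C_m)$ and an unweighted mean. For that network, with outputs represented on equal intervals, the rate in (5) remains valid for point samples. The rate in (6) remains valid for parcel means over parcels of equal size. The constants then depend also on $\mathbf W$. Both claims are proved in Appendix C.

> **Mathematical Foundations of Transferability**
>
> **A1 (Dominance).** The parcels are consecutive intervals of lengths $p_i=[\mathbf C_m]_{ii}/\mathrm{tr}(\mathbf C_m)$, and $\delta_m\le\Omega m^{-\zeta}$ for a fixed $\Omega$.
>
> **A2 (Lipschitz limit).** The signal $y$ is $\alpha$-Lipschitz, and $|\mathbf W(u_1,u_1')-\mathbf W(u_2,u_2')|\le\alpha(|u_1-u_2|+|u_1'-u_2'|)$.

## 3 Application: Regression across Cohorts

The preceding results compare two recordings of one signal. Datasets from different cohorts have no such pairing, and the quantity measured in [1] to assess their similarity is a cut distance between covariance matrices. We show that this kind of information controls the performance of a VNN on Gaussian data.

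For $k=1,2$, let the input $\mathbf x_{m_k}$ and a scalar target $t_k$ be jointly Gaussian. The input has covariance $\mathbf C_{m_k}$ with diagonal $\mathbf v_k$, mean $\boldsymbol\mu_k\in[-1,1]^{m_k}$, and covariance $\boldsymbol\nu_k$ with the target. The two targets have the same law, with $\mathbb Et_k^2\le1$. For any two partitions, define

$$d=\|\mathbf W_{\mathbf C_{m_1}}-\mathbf W_{\mathbf C_{m_2}}\|_\square+\|y_{\mathbf v_1}-y_{\mathbf v_2}\|_1+\|y_{\boldsymbol\mu_1}-y_{\boldsymbol\mu_2}\|_1+\|y_{\boldsymbol\nu_1}-y_{\boldsymbol\nu_2}\|_1,$$

where $\|\mathbf W\|_\square=\sup_{U,U'}|\int_{U\times U'}\mathbf W|$. Thus $d$ is the cut norm supplemented by the node-wise moments.

The risks are $\mathcal R_k=\mathbb E\psi(\hat y_{m_k}-t_k)$, where $\psi$ is locally Lipschitz and $|\psi'(r)|\le1+|r|$ almost everywhere. This includes the absolute error $|r|$ and the squared error $r^2/2$. In this section the biases are fixed, and the last condition of N1 is replaced by $\sum_\ell|b_\ell|\le R$.

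**Theorem 3 (Transferability of Performance).** *For any two such datasets,*

$$|\mathcal R_1-\mathcal R_2|\le c\sqrt d.$$

*If N2 holds and $\sigma'$ and $\psi'$ are $\kappa$-Lipschitz, then*

$$|\mathcal R_1-\mathcal R_2|\le c\,d.\tag{7}$$

*Proof.* See Appendix D. ∎

The risks depend on the partitions only through their weights. Hence $d$ may be minimized over all overlays of the two sets of features, as in the definition of the cut distance.

For an example, let $\mathbf W$ be a Lipschitz covariance graphon and take $[\mathbf C_m]_{ij}=\frac12\mathbf W(i/m,j/m)+\frac12\mathbb 1\{i=j\}$ on equal intervals. This models independent measurement noise. Let the means and the covariances with the target be samples of fixed Lipschitz functions.

The noise within pairs of adjacent features gives $\mathbb E\|y_{\mathbf x_m}-y_{\mathbf x_{2m}}\|_2^2\ge1/4$ under every coupling, so the first-order bound does not tend to zero. However, $d=O(1/m_1+1/m_2)$, and (7) shows that performance transfers at this rate.

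## 4 Optimality of the Transferability Bounds

In this section, $L=F=1$, the bias is zero, and $h$ is the scalar frequency response.

**Theorem 4 (Optimality).**

*(a) For one fixed network, graphon and signal satisfying A1, A2 and N1–N3, the difference $|\hat y_m-\hat y_{2m}|$ has exact order $m^{-1}$ for point samples and $m^{-2}$ for parcel means.*

*(b) There is one network satisfying N1–N3 with the following property. For every partition and every random input $\xi$ with $|\xi|\le1$ and covariance $\mathbf W$, parcel means give $\mathbb E|\hat y_m-\hat y_\infty|\ge\frac15\mathbb E\|Q\xi\|_2^2$.*

*(c) Let $h$ be Lipschitz, $\sigma(r)=r$ and $y\equiv1$. Suppose that parcel means on equal intervals give $|\hat y_m-\hat y_\infty|\le K/m^2$ for all $m$ and all $1$-Lipschitz covariance graphons. Then $h$ satisfies N2.*

*(d) For ReLU with zero bias, parcel means of $1$-Lipschitz inputs can give a prediction error of order $1/m$.*

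*(e) The bound (3) fails for graphons that are not positive semidefinite.*

*(f) Neither exponent of $d$ in Theorem 3 can be increased.*

*Proof.* See Appendix E. ∎

Since $\varepsilon_m\le\mathbb E\|Q\xi\|_2^2$, part (b) matches (3). Thus $\mathbb E\|Q\xi\|_2^2$ is the exact order of the worst mean prediction error, for every bounded data distribution and every atlas.

## 5 Discussion

The order of transferability depends on how the features are formed. Point samples of a Lipschitz model give $m^{-1}$, while parcel means weighted by parcel size give $m^{-2}$. The constants in (2) grow faster with depth than those in (5), so the first-order bound can be the smaller one for deep networks at low resolution. Theorem 3 dispenses with closeness of the inputs at the price of a Gaussian model. We have not determined which other families of distributions admit such a bound.

## Appendix A. Graphon Information Processing

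We omit the layer index in this appendix. By N1, $\|G\|\le B\Lambda$ and $H(T)=H(0)+TG(T)$. The identity $H(\lambda)-H(\eta)=\lambda(G(\lambda)-G(\eta))+(\lambda-\eta)G(\eta)$ and its symmetric counterpart give

$$\max(\lambda,\eta)\,\|G(\lambda)-G(\eta)\|\le2B\Lambda|\lambda-\eta|.\tag{8}$$

The first two lemmas are known in substance [8], [5]. We prove the forms needed here.

**Lemma 1.** *Let $\{e_i'\}$ and $\{e_j\}$ be orthonormal bases, let $X$ be Hilbert–Schmidt, and let $M_{ij}$ be matrices of norm at most $\theta$. An operator on vector-valued signals whose $(i,j)$ block is $\langle e_i',Xe_j\rangle M_{ij}$ has norm at most $\theta\|X\|_{\rm HS}$.*

*Proof.* The $i$-th coefficient of the image of $w$ has length at most

$$\theta\sum_j|\langle e_i',Xe_j\rangle|\,|\langle w,e_j\rangle|\le\theta\|X^*e_i'\|_2\|w\|_2.$$

Square and sum over $i$. ∎

For self-adjoint operators with $Te_j=\lambda_je_j$ and $T'e_i'=\eta_ie_i'$, we will use the identity

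$$(\lambda_j-\eta_i)\langle e_i',e_j\rangle=\langle e_i',(T-T')e_j\rangle.\tag{9}$$

**Lemma 2 (First-Order Bound).** *For Hilbert–Schmidt operators $0\le T,T'\le I$ and any $y'\in L^2$,*

$$\|\Phi(y;T)-\Phi(y';T')\|_2\le B^L\big(\|y-y'\|_2+L\Lambda R\|T-T'\|_{\rm HS}\big).$$

*Proof.* The $(i,j)$ block of $H(T)-H(T')$ is $(H(\lambda_j)-H(\eta_i))\langle e_i',e_j\rangle$. By (9) and Lemma 1, this operator has norm at most $B\Lambda\|T-T'\|_{\rm HS}$. Induction gives $\|w_\ell\|_2\le B^\ell R$. Hence

$$\|w_\ell-w_\ell'\|_2\le B\|w_{\ell-1}-w'_{\ell-1}\|_2+B^\ell\Lambda R\|T-T'\|_{\rm HS},$$

and we iterate. ∎

**Lemma 3 (Compression of coVariance Filters).** *Let $0\le T\le I$ be Hilbert–Schmidt and let $A=PTP$. Then*

$$\|PH(T)P-H(A)P\|\le2B\Lambda\|QTQ\|_{\rm HS}.$$

*Under N2, the left side is also at most $B\Lambda'\|QT\|_{\rm HS}^2$.*

*Proof.* Put $V=PT^{1/2}$ and $S=V^*V$. Then $A=VV^*$ and $T-S=T^{1/2}QT^{1/2}$.

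The operator $V^*$ annihilates $\ker A$. It maps every eigenvector of $A$ with positive eigenvalue to an eigenvector of $S$ with the same eigenvalue. Therefore $H(A)=H(0)+VG(S)V^*$. Also, $PH(T)P=H(0)P+VG(T)V^*$. Thus

$$PH(T)P-H(A)P=V\big(G(T)-G(S)\big)T^{1/2}P.$$

Since $\|Vw\|_2=\|S^{1/2}w\|_2$ for all $w$, it suffices to bound $S^{1/2}(G(T)-G(S))T^{1/2}$. In eigenbases $Se_i'=\eta_ie_i'$ and $Te_j=\lambda_je_j$, its blocks are

$$\sqrt{\eta_i\lambda_j}\;\frac{G(\lambda_j)-G(\eta_i)}{\lambda_j-\eta_i}\;\langle e_i',(T-S)e_j\rangle$$

by (9), and they vanish when $\lambda_j=\eta_i$.

By (8), the matrix multiplying the inner product has norm at most $2B\Lambda$. Lemma 1 gives the first claim, because $\|T-S\|_{\rm HS}^2=\mathrm{tr}(QTQT)=\|QTQ\|_{\rm HS}^2$.

Under N2, apply Lemma 1 with $\theta=B\Lambda'$ and $X=S^{1/2}(T-S)T^{1/2}$. Here

$$\|X\|_{\rm HS}=\|V(T-S)T^{1/2}\|_{\rm HS}=\|PTQT\|_{\rm HS}\le\|QT\|_{\rm HS}^2.\qquad∎$$

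## Appendix B. Proof of Theorem 1

Let $z_\ell,w_\ell$ be the layers of $\Phi(y;T)$. Let $\bar z_\ell,\bar w_\ell$ be those of $\Phi(Py;A)$, where $A=PTP$. We must bound $a_L$, where $a_\ell=Pw_\ell-\bar w_\ell$ and $a_0=0$.

We first bound the fluctuations within parcels. Since $\sigma(Pz_\ell)$ is constant on parcels,

$$\|Qw_\ell\|_2\le\|\sigma(z_\ell)-\sigma(Pz_\ell)\|_2\le\|Qz_\ell\|_2.$$

Moreover, $Qz_\ell=H_\ell(0)Qw_{\ell-1}+QTG_\ell(T)w_{\ell-1}$. Using $\|w_{\ell-1}\|_2\le B^{\ell-1}R$, induction gives

$$\|Qw_\ell\|_2\le\|Qz_\ell\|_2\le B^\ell\big(\|Qy\|_2+\ell\Lambda R\|QT\|\big)\le B^\ell s.\tag{10}$$

As $\sigma$ is $1$-Lipschitz, $\sigma(Pz_\ell)-\sigma(\bar z_\ell)=\Theta_\ell(Pz_\ell-\bar z_\ell)$, where $\Theta_\ell(u)$ is a diagonal matrix with entries in $[-1,1]$. Hence

$$a_\ell=\Theta_\ell\big(H_\ell(A)a_{\ell-1}+r_\ell\big)+J_\ell,\tag{11}$$

with the two error terms

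$$r_\ell=\big(PH_\ell(T)P-H_\ell(A)P\big)w_{\ell-1}+PH_\ell(T)Qw_{\ell-1},\qquad J_\ell=P\sigma(z_\ell)-\sigma(Pz_\ell).$$

**Analysis of $r_\ell$.** Since $PQ=0$, we have $PH_\ell(T)Q=PG_\ell(T)TQ$. Lemma 3, (10) and $\Lambda\|QT\|\le s/L$ give, for either choice of $\Delta$,

$$\|r_\ell\|_2\le B^\ell\big(R\Delta+\Lambda\|QT\|s\big)\le B^\ell\big(R\Delta+s^2/L\big).\tag{12}$$

**Analysis of $J_\ell$.** Let $\varrho(x,\eta)=\sigma(x+\eta)-\sigma(x)-\sigma'(x)\eta$, with $\sigma'(0)=0$ for ReLU. The function $\sigma'(Pz_\ell)$ is constant on parcels, so $P[\sigma'(Pz_\ell)Qz_\ell]=0$. Thus, in each coordinate,

$$J_\ell=P\varrho(Pz_\ell,Qz_\ell).\tag{13}$$

Under N3(i), $|\varrho(x,\eta)|\le\kappa\eta^2/2$.

For ReLU, $\varrho\ge0$ and $\int_{\mathbb R}\varrho(x,\eta)\,dx=\eta^2/2$. The signals $Qz_\ell$ and $Pz_\ell-b_\ell$ depend only on earlier biases. Under N3(ii), integrating over $b_\ell$ therefore gives the same bound $\kappa\eta^2/2$.

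In both cases, we bound the Euclidean length by the sum of the absolute values of the coordinates and obtain

$$\mathbb E_b\|J_\ell\|_1\le\frac\kappa2\mathbb E_b\|Qz_\ell\|_2^2\le\frac\kappa2B^{2\ell}s^2.\tag{14}$$

**Propagation through the layers.** The bounds (12) and (14) use different norms. We therefore split $a_\ell=a_\ell'+a_\ell''$, where $a_0'=a_0''=0$ and

$$a_\ell'=\Theta_\ell H_\ell(0)a'_{\ell-1}+J_\ell,\qquad a_\ell''=\Theta_\ell\big(H_\ell(A)a''_{\ell-1}+G_\ell(A)Aa'_{\ell-1}+r_\ell\big).$$

These recursions add up to (11). By (14), $\mathbb E_b\|a_\ell'\|_1\le\frac\kappa2\ell B^{\ell+L}s^2$. The kernel of $A$ is bounded by $1$, so $\|Aa'_{\ell-1}\|_2\le\|a'_{\ell-1}\|_1$. Consequently,

$$\frac{\mathbb E_b\|a_\ell''\|_2}{B^\ell}\le\frac{\mathbb E_b\|a''_{\ell-1}\|_2}{B^{\ell-1}}+\frac\kappa2\Lambda(\ell-1)B^Ls^2+R\Delta+\frac{s^2}L.$$

Summing over $\ell$ and using $\|a_L\|_1\le\|a_L'\|_1+\|a_L''\|_2$ proves (2).

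Since $T^2\le T$, we have $\|QT\|^2=\|QT^2Q\|\le\|QTQ\|_{\rm HS}\le\mathrm{tr}(QTQ)$, which gives (3). Since $QT=Q(T-A)$, we have $\|QT\|_{\rm HS}\le\|\mathbf W-\mathbf W_{\mathbf C_m}\|_2$, which gives (4). ∎

## Appendix C. Proof of Theorem 2

**Lemma 4.** *Under the hypotheses of Theorem 2, $v_*>0$ and $\delta_m\le\Omega_*/m$.*

*Proof.* Let $v(u)=\mathbf W(u,u)$ and $\tau_m=\mathrm{tr}(\mathbf C_m)$, so that $[\mathbf C_m]_{ii}=\tau_mp_i$. For either discretization, A2 gives

$$|\tau_mp_i-v(u)|\le2\alpha p_i\qquad\text{for }u\in\overline{\mathcal U_i}.\tag{15}$$

A continuous positive semidefinite kernel satisfies $v\ge0$ and $\mathbf W(u,u')^2\le v(u)v(u')$. Hence $\max v>0$. By (15), $(\tau_m+2\alpha)\delta_m\ge\max v$, and so $\tau_m\to\infty$. Applying (15) with some $\tau_m>2\alpha$ shows that $v$ is positive everywhere, so $v_*>0$.

For every $m$ and $i$, we now have $v_*\le(\tau_m+2\alpha)p_i\le1+2\alpha$. Summing the first inequality over $i$ gives $\tau_m+2\alpha\ge mv_*$. The second then gives $p_i\le\Omega_*/m$. ∎

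It remains to prove the bounds with $\delta_m$ in place of $\Omega_*/m$.

**Proof of (a).** By A2, $\|y-y_{\mathbf x_m}\|_2\le\alpha\delta_m$ and $\|\mathbf W-\mathbf W_{\mathbf C_m}\|_2\le2\alpha\delta_m$. Apply Lemma 2 and the triangle inequality.

**Proof of (b).** The same estimates give $s\le c\delta_m$, and $\Delta\le c\delta_m^2$ under N2. If instead $\mathbf W$ is the covariance of an $\alpha$-Lipschitz field, then $\|QTQ\|_{\rm HS}\le\varepsilon_m\le\alpha^2\delta_m^2$, so again $\Delta\le c\delta_m^2$. Theorem 1 now yields $\mathbb E_b\|y_m-P_my_\infty\|_1\le c\delta_m^2$.

For $q=2$, note that $Tw$ is $\alpha\|w\|_2$-Lipschitz for every signal $w$. Since $z_\ell=H_\ell(0)w_{\ell-1}+TG_\ell(T)w_{\ell-1}+b_\ell$, induction shows that $z_\ell$ is $\alpha B^\ell(1+\ell\Lambda R)$-Lipschitz. Thus $\|Qz_\ell\|_\infty\le c\delta_m$. Under N3(i), (13) gives $\|J_\ell\|_\infty\le c\delta_m^2$. By (11) and (12), $\|a_\ell\|_2\le B\|a_{\ell-1}\|_2+c\delta_m^2$, and hence $\|y_m-P_my_\infty\|_2\le c\delta_m^2$.

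The second inequality in (6) follows from the triangle inequality. The first holds because $(P_{m_1}-P_{m_2})y_\infty$ has integral zero. ∎

**Proof of Remark 1.** For point samples, put $\Gamma(u)=\int_0^u1/v$. By Lemma 4,

$$\Gamma(\rho_i)-\Gamma(\rho_{i-1})=p_i/v(\rho_i)+O(m^{-2})=1/\tau_m+O(m^{-2}),$$

where $\rho_0=0$. Summation gives $\Gamma(\rho_i)=\frac im\Gamma(1)+O(1/m)$. Thus $\rho_i=\rho(i/m)+O(1/m)$ for the Lipschitz map $\rho(u)=\Gamma^{-1}(u\Gamma(1))$.

On equal intervals, the representations of $\mathbf C_m$ and $\mathbf x_m$ are therefore uniformly within $O(1/m)$ of $\mathbf W(\rho(\cdot),\rho(\cdot))$ and $y\circ\rho$. The limit operator is nonzero, so dividing each operator by its norm keeps the Hilbert–Schmidt distance $O(1/m)$. Lemma 2 gives the first claim.

For parcel means over equal parcels, $\mathbf C_m/\lambda_{\max}(\mathbf C_m)$ is represented by $A/\|A\|$. Let $Te_1=\lambda_1e_1$ with $\lambda_1=\|T\|$ and $\|e_1\|_2=1$, and let $S$ be as in Lemma 3. Then

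$$\lambda_1\ge\|A\|=\|S\|\ge\langle e_1,Se_1\rangle=\lambda_1\big(1-\|Qe_1\|_2^2\big)\ge\lambda_1-\|QT\|^2/\lambda_1.$$

The operators $A/\|A\|$ and $A/\lambda_1$ have the same eigenvectors, so their filters differ by at most $B\Lambda\|QT\|^2/\lambda_1^2$. By the recursion in Lemma 2, the outputs differ by $O(m^{-2})$. Finally, apply part (b) to the responses $H_\ell(\lambda/\lambda_1)$. Its proof evaluates them only on $[0,\lambda_1]$. ∎

## Appendix D. Proof of Theorem 3

Pass to the common refinement of the two partitions, repeating coordinates as needed. This changes neither the risks nor $d$. We then have Gaussian pairs $(\mathbf x,t)$ and $(\mathbf x',t')$ whose input covariances $\mathbf C,\mathbf C'$ have a common size $N$ and common weights $p_i$.

Equip $\mathbb R^N$ with the inner product $\langle\mathbf a,\mathbf b\rangle=\sum_ip_ia_ib_i$ and the corresponding weighted norms. Put $T=\mathbf{CD}$, $T'=\mathbf C'\mathbf D$ and $\mathbf E=\mathbf C-\mathbf C'$. Let $\hat y(\cdot)$ and $\hat y'(\cdot)$ be the prediction maps built on $T$ and $T'$. Then

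$$\mathcal R_1-\mathcal R_2=\underbrace{\mathbb E\psi(\hat y(\mathbf x)-t)-\mathbb E\psi(\hat y(\mathbf x')-t')}_{\text{Term 1}}+\underbrace{\mathbb E\big[\psi(\hat y(\mathbf x')-t')-\psi(\hat y'(\mathbf x')-t')\big]}_{\text{Term 2}}.$$

The factorization norm $\gamma_2(\mathbf K)$ is the infimum of $\max_i\|a_i\|\max_j\|b_j\|$ over all representations $K_{ij}=\langle a_i,b_j\rangle$ in a real Hilbert space. Grothendieck's inequality [14] states that, for every real matrix $\mathbf Y$,

$$\Big|\sum_{i,j}Y_{ij}K_{ij}\Big|\le2\gamma_2(\mathbf K)\max_{\epsilon_i,\epsilon_j'=\pm1}\sum_{i,j}Y_{ij}\epsilon_i\epsilon'_j.$$

For $Y_{ij}=p_ip_jE_{ij}$, the maximum is at most four times the cut norm. Hence

$$\Big|\sum_{i,j}p_ip_jE_{ij}K_{ij}\Big|\le8d\,\gamma_2(\mathbf K).\tag{16}$$

We measure the derivatives of the network in the norm

$$\mathsf N(\mathbf M)=\inf\{\|\mathbf a\|_\infty+\gamma_2(\mathbf K):\ \mathbf M=\mathrm{diag}(\mathbf a)+\mathbf{KD}\}.$$

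**Lemma 5.**

*(i) $\mathsf N$ is submultiplicative and invariant under the adjoint $\mathbf M^*=\mathbf D^{-1}\mathbf M^{\sf T}\mathbf D$.*

*(ii) $|[\mathbf{Mb}]_i|\le\mathsf N(\mathbf M)(|b_i|+\|\mathbf b\|_1)$.*

*(iii) $|\mathrm{tr}(\mathbf{DME})|\le8d\,\mathsf N(\mathbf M)$.*

*(iv) $\gamma_2(\mathbf C)\le1$, and $\mathsf N(h(T))\le|h(0)|+\mathrm{Lip}(h)$ for every scalar Lipschitz $h$. The same holds for $\mathbf C'$ and $T'$.*

*Proof.* The product of $\mathrm{diag}(\mathbf a)+\mathbf{KD}$ and $\mathrm{diag}(\mathbf a')+\mathbf K'\mathbf D$ is

$$\mathrm{diag}(\mathbf a)\,\mathrm{diag}(\mathbf a')+\big[\mathrm{diag}(\mathbf a)\mathbf K'+\mathbf K\,\mathrm{diag}(\mathbf a')+\mathbf{KDK}'\big]\mathbf D.$$

Multiplication by $\mathrm{diag}(\mathbf a)$ increases $\gamma_2$ by a factor of at most $\|\mathbf a\|_\infty$. The entries of $\mathbf{KDK}'$ are weighted inner products of rows of $\mathbf K$ with columns of $\mathbf K'$. Since $|K_{ij}|\le\gamma_2(\mathbf K)$, we get $\gamma_2(\mathbf{KDK}')\le\gamma_2(\mathbf K)\gamma_2(\mathbf K')$. Taking adjoints replaces $\mathbf K$ by $\mathbf K^{\sf T}$. This proves (i), and the entrywise bound proves (ii).

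For (iii), write $\mathrm{tr}(\mathbf{DME})=\sum_ip_ia_iE_{ii}+\sum_{i,j}p_ip_jK_{ij}E_{ij}$. Then use $\sum_ip_i|E_{ii}|\le d$ and (16).

For (iv), take an orthonormal eigenbasis $Te_j=\lambda_je_j$ and set $\phi_k=(\sqrt{\lambda_j}\,[e_j]_k)_j$. Then $C_{kl}=\phi_k^{\sf T}\phi_l$, so $|\phi_k|\le1$. Write $h(\lambda)=h(0)+\lambda g(\lambda)$ with $|g|\le\mathrm{Lip}(h)$. Then $h(T)=h(0)I+\mathbf{KD}$, where $K_{kl}=\phi_k^{\sf T}\mathrm{diag}(g(\lambda_j))\phi_l$. ∎

By (ii), (iv) and induction, the layers of either network on an input $\mathbf x$ satisfy

$$|[w_\ell[f]]_i|\le c\,(1+|x_i|+\|\mathbf x\|_1).\tag{17}$$

For our Gaussian inputs, every such coordinate and every prediction therefore has second moment at most $c$.

**Analysis of Term 1.** In this step, $c$ does not depend on $\kappa$. Assume first that $\sigma$ and $\psi$ are smooth, with $|\sigma''|\le\kappa$, $|\psi'(r)|\le2+|r|$ and $|\psi''(r)|\le\kappa(1+|r|)$.

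The Jacobian between any two channels of the network is a sum of at most $F^L$ products of filters and matrices $\mathrm{diag}(\sigma'(\cdot))$. By Lemma 5, its norm $\mathsf N$ is at most $c$. Let $\mathbf J_{\ell f}=\partial z_\ell[f]/\partial\mathbf x$. The derivatives of $\hat y$ with respect to $w_\ell[f]$ and $\mathbf x$ have the form $\langle\mathbf q_{\ell f},\cdot\rangle$ and $\langle\mathbf q_0,\cdot\rangle$. These vectors are averages of adjoint Jacobians applied to the all-ones vector, so their entries are bounded by $c$.

All operations other than $\sigma$ are affine. The second-order chain rule thus gives, with $\odot$ the entrywise product,

$$\nabla\hat y=\mathbf{Dq}_0,\qquad\nabla^2\hat y=\mathbf D\sum_{\ell,f}\mathbf J_{\ell f}^*\,\mathrm{diag}\big(\mathbf q_{\ell f}\odot\sigma''(z_\ell[f])\big)\,\mathbf J_{\ell f}.$$

For $\Psi(\mathbf x,t)=\psi(\hat y(\mathbf x)-t)$, it follows that

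$$\nabla_{\mathbf x}\Psi=\psi'\mathbf{Dq}_0,\qquad\partial_t\nabla_{\mathbf x}\Psi=-\psi''\mathbf{Dq}_0,\qquad\nabla^2_{\mathbf x}\Psi=\psi'\nabla^2\hat y+\psi''\mathbf{Dq}_0\mathbf q_0^{\sf T}\mathbf D=\mathbf{DM},$$

where $\mathsf N(\mathbf M)\le c(1+\kappa)(1+|\hat y-t|)$.

Represent the two Gaussian pairs as $\mu+Z$ and $\mu'+Z'$, with $Z,Z'$ independent and centered, of covariances $\Sigma,\Sigma'$. Let

$$Z_\theta=\theta\mu+(1-\theta)\mu'+\sqrt\theta Z+\sqrt{1-\theta}Z'.$$

Gaussian integration by parts gives the interpolation formula [13, Section 7.2]

$$\frac{d}{d\theta}\mathbb E\Psi(Z_\theta)=\mathbb E\Big[\nabla\Psi(Z_\theta)^{\sf T}(\mu-\mu')+\frac12\mathrm{tr}\big(\nabla^2\Psi(Z_\theta)(\Sigma-\Sigma')\big)\Big].$$

The mean and variance of the target contribute nothing, as the targets have the same law. The input means and the cross-covariances are controlled by the last two terms of $d$, since $\|\mathbf q_0\|_\infty\le c$. The input covariances are controlled by Lemma 5(iii). By (17), $\mathbb E|\hat y-t|\le c$ along the interpolation. Therefore

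$$|\text{Term 1}|\le c(1+\kappa)d.\tag{18}$$

In general, convolve $\sigma$ and $\psi$ with a standard mollifier supported on $[-\epsilon,\epsilon]$, where $\epsilon\le1$, and subtract a constant to restore $\sigma(0)=0$. This changes $\sigma$ by at most $2\epsilon$, the prediction by at most $c\epsilon$, and $\psi(r)$ by at most $\epsilon(2+|r|)$. Hence Term 1 changes by at most $c\epsilon$.

The mollified functions satisfy our smoothness assumptions with $\kappa\le c/\epsilon$. Thus $|\text{Term 1}|\le c(\epsilon+d/\epsilon)$. Since $d\le7$, optimizing over $\epsilon\le1$ gives $c\sqrt d$. If $\sigma'$ and $\psi'$ are $\kappa$-Lipschitz, mollification preserves $\kappa$, and letting $\epsilon\to0$ gives (18).

**Analysis of Term 2.** Both networks now have input $\mathbf x'$. Term 2 equals $\mathbb E[\omega(\hat y-\hat y')]$, where $\omega$ is a difference quotient of $\psi$. We have $|\omega|\le1+|\hat y-t'|+|\hat y'-t'|$, so $\mathbb E\omega^2\le c$. By (16) and Lemma 5(iv),

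$$\|T-T'\|_{\rm HS}^2=\sum_{i,j}p_ip_jE_{ij}(C_{ij}-C'_{ij})\le16d.$$

Lemma 2, with $R+\|\mathbf x'\|_2$ in place of $R$, and the Cauchy–Schwarz inequality give $|\text{Term 2}|\le c\sqrt d$. This proves the first claim of the theorem.

Now assume N2. With pointwise multipliers $\Theta_\ell$ bounded by $1$,

$$w_\ell-w_\ell'=\Theta_\ell\big[H_\ell(T')(w_{\ell-1}-w'_{\ell-1})+(H_\ell(T)-H_\ell(T'))w_{\ell-1}\big].$$

Unroll this recursion and take adjoints. Then $\omega(\hat y-\hat y')$ is a sum of at most $LF^2$ terms of the form $\langle\mathbf a,(h(T)-h(T'))\mathbf b\rangle$. Here $h$ is an entry of some $H_\ell$, the vector $\mathbf b$ is a channel of $w_{\ell-1}$, and $\|\mathbf a\|_\infty\le c|\omega|$ by Lemma 5. All coordinates of $\mathbf a$ and $\mathbf b$ have second moments at most $c$. It suffices to bound the expectation of one such term by $cd$.

Write $h(\lambda)=h(0)+\lambda g(\lambda)$. For $0\le\eta<\lambda$,

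$$\frac{h(\lambda)-h(\eta)}{\lambda-\eta}-g(\lambda)-g(\eta)+g(0)=\eta\,\frac{g(\lambda)-g(\eta)}{\lambda-\eta}-\big(g(\eta)-g(0)\big).$$

The right side has modulus at most $2B\Lambda'\eta\le2B\Lambda'\sqrt{\lambda\eta}$. By symmetry, there is a function $\vartheta$ with $|\vartheta|\le2B\Lambda'$ such that, for all $\lambda,\eta\in[0,1]$,

$$h(\lambda)-h(\eta)=(\lambda-\eta)\big[g(\lambda)+g(\eta)-g(0)+\sqrt{\lambda\eta}\,\vartheta(\lambda,\eta)\big].$$

Expand in the eigenbases of $T$ and $T'$ and use (9). With $X=T-T'=\mathbf{ED}$, we obtain

$$\langle\mathbf a,(h(T)-h(T'))\mathbf b\rangle=\langle\mathbf a,Xg(T)\mathbf b\rangle+\langle g(T')\mathbf a,X\mathbf b\rangle-g(0)\langle\mathbf a,X\mathbf b\rangle+\sum_{k,l}p_kp_lE_{kl}\,\phi_k'^{\sf T}\mathbf Y\phi_l.$$

Here $Y_{ij}=\vartheta(\lambda_j,\eta_i)\langle\mathbf a,e_i'\rangle\langle\mathbf b,e_j\rangle$, and $\phi_l,\phi_k'$ are the vectors from the proof of Lemma 5(iv) for $T,T'$.

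Since $g$ is Lipschitz, Lemma 5(ii) and (iv) show that the coordinates of $g(T)\mathbf b$ and $g(T')\mathbf a$ also have second moments at most $c$. Apply (16) in the Hilbert space of square-integrable random variables. It bounds the expectation of each of the first three terms by $cd$ in modulus.

For the last term, $\|\mathbf Y\|\le\|\mathbf Y\|_{\rm HS}\le2B\Lambda'\|\mathbf a\|_2\|\mathbf b\|_2$. By (16), that term is at most $cd\|\mathbf a\|_2\|\mathbf b\|_2$ in modulus, and this has expectation at most $cd$. Hence $|\text{Term 2}|\le cd$, which together with (18) proves (7). ∎

## Appendix E. Proof of Theorem 4

Except in (b), the intervals are equal. Let $\chi(u)=\sqrt2\cos(2\pi mu)$, so that $\|\chi\|_2=1$ and $P_m\chi=0$.

**(a)** Take $\mathbf W\equiv1$, $y(u)=u$, $h\equiv1$ and $\sigma=\tanh$. Then $\hat y_m$ is the right-endpoint rule for $\int_0^1\tanh$ in the case of point samples, and the midpoint rule in the case of parcel means. The Euler–Maclaurin formula gives, respectively,

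$$\hat y_m-\hat y_{2m}\sim\frac{\tanh1}{4m}\qquad\text{and}\qquad\hat y_m-\hat y_{2m}\sim\frac{\tanh^21}{32m^2}.$$

**(b)** Take $h\equiv1$ and $\sigma=\log\cosh$, so that $\sigma''\ge2/5$ on $[-1,1]$. By (13),

$$\hat y_\infty-\hat y_m=\int_0^1\varrho(P\xi,Q\xi)\ge\frac15\|Q\xi\|_2^2.$$

**(c)** Write $h(\lambda)=h(0)+\lambda g(\lambda)$ and fix $a\in(0,1/3]$. Put $\beta=1/(22am)$, with $m$ large enough that $\beta\le a$. The covariance graphon

$$\mathbf W(u,u')=(a+\beta\chi(u))(a+\beta\chi(u'))$$

is bounded by $1$. Its Lipschitz constant is at most $(1+\sqrt2)\,2\sqrt2\pi ma\beta<1$. Its only nonzero eigenvalue is $a^2+\beta^2$, and all entries of $\mathbf C_m$ equal $a^2$. Therefore

$$a^2|g(a^2+\beta^2)-g(a^2)|=|\hat y_\infty-\hat y_m|\le K/m^2=484Ka^2\beta^2.$$

Letting $m\to\infty$ shows that $|g'|\le484K$ wherever $g$ is differentiable in $(0,1/9]$. By (8), $g$ is Lipschitz on every interval $[\eta,1]$ with $\eta>0$. It is therefore Lipschitz on $(0,1]$.

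**(d)** Take $\mathbf W\equiv1$, $h\equiv1$ and $y(u)=\cos(2\pi mu)/(2\pi m)$. Then $\hat y_m=0$ and $\hat y_\infty=1/(2\pi^2m)$.

**(e)** Take $\mathbf W(u,u')=(\chi(u)+\chi(u'))/(9m)$, $y\equiv1$, $h(\lambda)=|\lambda|$ and $\sigma(r)=r$. Then $QTQ=0$ and $Qy=0$, so the right side of (3) vanishes. However, $PTP=0$ and $|T|y=y/(9m)$. Hence $\hat y_\infty-\hat y_m=1/(9m)$.

**(f)** Let both datasets have two centered features of unit variance, with correlation $-1+2\epsilon$ in the first and $-1$ in the second. Take $t_1=t_2=0$, $h\equiv1$ and $\sigma(r)=r$. Then $d=\epsilon$. The first prediction is a centered Gaussian of variance $\epsilon$, and the second is $0$. The risks differ by $\sqrt{2\epsilon/\pi}$ for $\psi(r)=|r|$, and by $\epsilon/2$ for $\psi(r)=r^2/2$. ∎
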